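# On the Complexity of Finding Rational Surrogate Multipliers for Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dokka, Letchford and Mansoor observed that, when the equations of a 0-1 linear program are surrogated, optimal multipliers can be computed in polynomial time, although they may be huge. We show how far this observation extends. For rational multipliers, and integer linear programs that have an optimal solution, we prove that (a) the surrogate dual bound is the better of a subspace relaxation and the best cyclic group relaxation; (b) with unbounded variables, the associated level set problem is $\Pi_2^p$-complete, and optimal multipliers cannot be found in polynomial time unless $\mathcal P=\mathcal{NP}$, even for two equations; (c) for 0-1 programs with $m$ equations and polynomially bounded data, it is $\mathcal{NP}$-hard to tell whether 0-1 multipliers close the whole integrality gap, or integer multipliers up to $2^{m^\gamma}$ close none of it. Result (c) holds for each fixed $\gamma<1/200$, and uses a recent hardness theorem for decoding.

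**Keywords:** integer programming; surrogate relaxation; group relaxation; constraint aggregation

## 1 Introduction

*Surrogate relaxation* bounds the optimal value of an *integer linear program* (ILP) by replacing several constraints with one weighted sum of them [8, 12]. The task of choosing the best weights, or *multipliers*, is the *surrogate dual*.

Dokka, Letchford and Mansoor [5] pointed out a curious feature of this task when the constraints are equations. The dual bound is strongly $\mathcal{NP}$-hard to compute, yet multipliers that attain it are easy to write down. Their argument is given for binary variables, and its multipliers can be exponentially large, so that dynamic programming no longer solves the relaxed problem efficiently. One would like to improve it in two ways: by allowing general integer variables, and by finding small multipliers whenever small ones suffice. We show that the first is possible only in part, and that the second is $\mathcal{NP}$-hard. More precisely, for rational multipliers and ILPs that have an optimal solution:

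- The surrogate dual bound has an exact description in terms of *group relaxation*. It follows that optimal multipliers can be found in polynomial time whenever the LP relaxation has a bounded set of optimal solutions.
- In general, the decision version of the dual is $\Pi_2^p$-complete. This holds with two equations, and it holds in the strong sense when the number of equations is not fixed. Unless the polynomial hierarchy collapses, optimal multipliers cannot be found in polynomial time even with an oracle for integer programming.
- For 0-1 programs with $m$ equations, it is $\mathcal{NP}$-hard to approximate the magnitude of the smallest optimal integer multipliers within a factor $2^{m^\gamma}$, for any fixed $\gamma<1/200$. The data are polynomially bounded, and in the "yes" case the multipliers are binary.

Section 2 recalls earlier work. Sections 3 to 5 prove the three results in turn, and Section 6 discusses what remains open.

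We write $|v|$ for the Euclidean norm of a vector $v$, $e_i$ for a unit vector, and $\langle a\rangle$ for the distance from a real number $a$ to the nearest integer. "Size" means encoding length. A *character* of an abelian group is a homomorphism into $\mathbb R/\mathbb Z$. An unbounded maximum has the value $+\infty$.

## 2 Literature Review

### 2.1 Surrogating equations

Our ILPs have integral data and take the form

$$z^*=\max\{c^Tx:\ Ax=b,\ x\in\mathcal X\},\qquad \mathcal X=\{x\in\mathbb Z^n_+:\ Dx\le e\},\tag{1}$$

where $A$ has $m$ rows. **We assume throughout that (1) is feasible and $z^*$ is finite.** The value of the LP relaxation is $z_{LP}$. Let

$$U(\mu)=\max\{c^Tx:\ \mu^T(Ax-b)=0,\ x\in\mathcal X\},\qquad z_S=\min_{\mu\in\mathbb Q^m}U(\mu).$$

Following [5], the *level set problem* (LSP) asks, for a given integer $\theta$, whether no $\mu$ satisfies $U(\mu)\le\theta$.

We require $\mu$ to be rational, so that the relaxed problem is again an ILP with integral data. By scaling, $\mu$ may be taken integral. Real multipliers are allowed in [5]. For finite $\mathcal X$ this does not affect the dual bound. In general, multipliers that are linearly independent over $\mathbb Q$ merely restate the system $Ax=b$.

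Bradley [3] and Glover and Woolsey [9] showed that equations in bounded variables can be aggregated into one equation with the same solutions. For binary variables and polynomially bounded data, multipliers of magnitude $2^{O(m\log (m+n))}$ suffice. Kendall and Zionts [14], among others, sought smaller ones. In [5], aggregation is used to show that $z_S=z^*$ for 0-1 programs, and hence that their LSP is strongly $\mathcal{NP}$-complete.

Unbounded variables were treated by Rosenberg [19], Kannan [13] and Poirion *et al.* [18]. In particular, for $\mathcal X=\mathbb Z^n_+$, an equivalent single equation can be found in polynomial time if the columns of $A$ generate a pointed cone [18]. These works aim to preserve the solution set, or feasibility. They do not determine the best bound that one equation gives when exact aggregation fails.

### 2.2 Group relaxation

Gomory's group relaxation [10] replaces $Ax=b$ by the condition that $Ax-b$ lies in a lattice $\Gamma$. This is one equation in the group $\mathbb Z^m/\Gamma$. It can be relaxed further by passing to a quotient of that group (see, e.g., [11]). A finite cyclic quotient corresponds to a single congruence $\chi^T(Ax-b)\in\mathbb Z$, where $\chi$ is rational and $\chi^Tv\in\mathbb Z$ for all $v\in\Gamma$.

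### 2.3 Two hard problems

Let $\varphi(y,z)$ be a 3-CNF formula. Call an assignment to $y$ *blocking* if no assignment to $z$ satisfies $\varphi$ together with it. Deciding whether a blocking assignment exists is $\Sigma_2^p$-complete [22].

In *syndrome decoding*, one is given a solvable system $Hy\equiv t\pmod 2$ in $\ell$ unknowns, and an integer $d$ with $1\le d\le \ell$. Let $\omega$ be the least number of ones in a solution. It is $\mathcal{NP}$-hard, under deterministic reductions, to distinguish

$$\omega\le d\qquad\text{from}\qquad \omega>\ell^{\gamma_0}d,\tag{2}$$

where $\gamma_0=1/200$ ([17], Chapter 7, Corollary 15; see also [7]).

## 3 The Surrogate Dual as a Group Relaxation

The directions in which one can move indefinitely within $\mathcal X$, without losing profit, generate the cone

$$\mathcal R=\{r\in\mathbb R^n_+:\ Dr\le0,\ c^Tr\ge0\}.$$

Let $C=\{Ar: r\in\mathcal R\}$, and let $L=C\cap(-C)$ be its lineality space. Let $\Gamma$ be the lattice generated by the vectors $Ar$ with $r\in\mathcal R\cap\mathbb Z^n$. We call $\chi\in\mathbb Q^m$ *admissible* if $\chi^Tv\in\mathbb Z$ for all $v\in\Gamma$. Define

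$$z_L=\max\{c^Tx:\ Ax-b\in L,\ x\in\mathcal X\},$$

$$G(\chi)=\max\{c^Tx:\ \chi^T(Ax-b)\in\mathbb Z,\ x\in\mathcal X\}.$$

Thus $z_L$ comes from a subspace relaxation, and $G(\chi)$ from a cyclic group relaxation.

A feasible ILP has a solution of polynomial size ([20], Section 17.1). We can therefore compute an integer $\theta_0\le z^*$ in polynomial time. The polyhedron

$$P=\{x\in\mathbb R^n_+:\ Dx\le e,\ c^Tx\ge\theta_0\}$$

is non-empty and has recession cone $\mathcal R$.

Our first lemma adapts the aggregation arguments of [13, 18].

**Lemma 1** *A vector $\mu^0\in\mathbb Z^m$ with $U(\mu^0)=z_L$ can be found in polynomial time.*

**Proof.** The dual cone $C^*$ spans $L^\perp$. By Farkas' lemma, it is the projection onto $w$ of

$$\{(w,\pi,\sigma):\ A^Tw+D^T\pi-\sigma c\ge0,\ \pi\ge0,\ \sigma\ge0\}.$$

Restrict all coordinates to $[-1,1]$. By linear programming, we can repeatedly find a vertex whose $w$-part lies outside the span of those already found, until there is none. After scaling, we obtain integral vectors $w^1,\dots,w^k\in C^*$ that form a basis of $L^\perp$. If $k=0$, take $\mu^0=0$.

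Otherwise, put $y_i(x)=(w^i)^T(Ax-b)$. Since $w^i\in C^*$, this function is bounded below on $P$. Compute an integer $\rho\ge1$ with $y_i\ge-\rho$ on $P$ for all $i$, and set

$$t=2k\rho+1,\qquad \mu^0=\sum_{i=1}^k(t^{k+1}+t^i)\,w^i.$$

Suppose that $x\in\mathcal X\cap P$ satisfies the surrogate equation $\sum_i(t^{k+1}+t^i)y_i=0$. The weights are positive and within a factor of two of each other. Hence $-\rho\le y_i\le2k\rho$, and so $|y_i|<t$. If $i$ were the first index with $y_i\ne0$, reduction modulo $t^{i+1}$ would show that $t$ divides $y_i$, which is impossible. So $Ax-b\in L$.

Conversely, $Ax-b\in L$ implies the surrogate equation. The two relaxations therefore have the same solutions in $P$, and both have value at least $\theta_0$. □

**Lemma 2** *Suppose that $\mu\in\mathbb Z^m$ is not orthogonal to $L$. Then $\{\mu^Tv:v\in\Gamma\}=g\mathbb Z$ for an integer $g>0$, the vector $\mu/g$ is admissible, and $U(\mu)=G(\mu/g)$.*

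**Proof.** The set $S=\{\mu^TAr: r\in\mathcal R\cap\mathbb Z^n\}$ is closed under addition. It contains integers of both signs, because $\mu$ takes both signs on $L\subseteq C$ and the cone $\mathcal R$ is rational. If $s,s'\in S$ have opposite signs, then $-s=(|s'|-1)s+|s|s'\in S$. So $S$ is a group $g\mathbb Z$, which gives the first two claims.

Clearly $U(\mu)\le G(\mu/g)$. Conversely, let $x\in\mathcal X$ satisfy $\mu^T(Ax-b)\in g\mathbb Z$. Choose $r\in\mathcal R\cap\mathbb Z^n$ with $\mu^TAr=-\mu^T(Ax-b)$. Then $x+r$ lies in $\mathcal X$, satisfies the surrogate equation, and has profit at least $c^Tx$. □

**Theorem 1** *For every ILP (1) that has an optimal solution,*

$$z_S=\min\Big\{z_L,\ \min_{\chi\text{ admissible}}G(\chi)\Big\}.$$

*Moreover, some optimal multiplier vector has polynomial size.*

**Proof.** All the bounds involved lie in $\mathbb Z\cup\{+\infty\}$ and are at least $z^*$, so the minima are attained. Lemma 1 and the inequality $U(\chi)\le G(\chi)$ give "$\le$". If $\mu$ is orthogonal to $L$, then $U(\mu)\ge z_L$, and otherwise Lemma 2 applies. This gives "$\ge$".

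If $z_S=z_L$, then $\mu^0$ is optimal and has polynomial size. Suppose instead that $z_S=G(\chi)<z_L$. Adding a vector of $\mathcal R\cap\mathbb Z^n$ to $x$ preserves every admissible congruence. As $G(\chi)$ is finite, it follows that $c^Tr=0$ on $\mathcal R$.

The vertices of $P$, and suitable integral generators of $\mathcal R$, have polynomial size. Write an integral point of $P$ as a convex combination of vertices plus a non-negative combination of at most $n$ generators, and remove the integer parts of the latter coefficients. This preserves the profit and all admissible congruences. Hence there is a number $\beta$ of polynomial size such that, for every admissible $\chi'$, the value $G(\chi')$ is attained in

$$\mathcal X_0=\{x\in\mathcal X\cap P:\ \|x\|_\infty\le\beta\}.$$

Let $k$ be the rank of $\Gamma$, and choose $k$ independent vectors of polynomial size in $\Gamma$. By a unimodular change of coordinates of polynomial size ([20], Chapter 5), we may assume that $\Gamma\subseteq\mathbb Z^k\times\{0\}$. Let $\Delta$ be the absolute determinant of the chosen vectors, with $\Delta=1$ if $k=0$. Admissibility implies that $\Delta\chi_i\in\mathbb Z$ for $i\le k$. Take an integer $t$ of polynomial size that exceeds $\|Ax-b\|_\infty$ on $\mathcal X_0$, and define

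$$\chi'_i=\chi_i-\lfloor\chi_i\rfloor\quad(i\le k),\qquad \chi'_{k+i}=\frac1{\Delta t^i}\quad(1\le i\le m-k).$$

This vector is admissible and has polynomial size.

Let $s=Ax-b$ with $x\in\mathcal X_0$, and suppose that $(\chi')^Ts\in\mathbb Z$. Then $\sum_i s_{k+i}/t^i\in\mathbb Z$. The last non-zero $s_{k+i}$ would be divisible by $t$, so all the $s_{k+i}$ vanish. Therefore $\chi^Ts\in\mathbb Z$. We conclude that $U(\chi')\le G(\chi')\le G(\chi)=z_S$. □

The positive result of [5] now extends as follows.

**Corollary 1** *Optimal multipliers can be found in polynomial time if (i) the LP relaxation has a bounded set of optimal solutions, or (ii) $c^Tx$ is unbounded above on $\mathcal X$. In case (i), $z_S=z^*$.*

**Proof.** In case (i), the only $r\in\mathcal R$ with $Ar=0$ is $r=0$. So $Ar=-Ar'$ with $r,r'\in\mathcal R$ forces $r=r'=0$. Thus $L=\{0\}$ and $U(\mu^0)=z^*$. In case (ii), some integral $r\in\mathcal R$ has $c^Tr>0$. Then $G(\chi)=+\infty$ for every admissible $\chi$, and $\mu^0$ is again optimal. □

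**Example 1:** Let $\mathcal X=\mathbb Z_+^6$, and consider

$$\max\{-x_1-x_2:\ x_1+2x_3-2x_4=1,\ x_2+2x_5-2x_6=1,\ x\in\mathcal X\}.$$

Here $z^*=-2$, $L=\mathbb R^2$, $z_L=0$ and $\Gamma=2\mathbb Z^2$. The non-trivial admissible congruences say that $x_1$ is odd, that $x_2$ is odd, and that $x_1+x_2$ is even. Their bounds are $-1$, $-1$ and $0$. Hence $z_S=-1$, and no rational multipliers close the gap. □

## 4 Unbounded Variables

Outside the cases in Corollary 1, the surrogate dual may have to choose among exponentially many congruences. We now show that this choice is hard.

**Theorem 2** *With rational multipliers, the LSP for (1) is $\Pi_2^p$-complete. It remains so in each of the following cases, even if an optimal solution of (1) is given:*

1. *$m=2$ and $\mathcal X=\mathbb Z_+^n$;*
2. *$m=2$ and $\mathcal X=\{0,1\}^{n-3}\times\mathbb Z_+^3$;*
3. *$\mathcal X=\mathbb Z_+^n$, the entries of $A$ and $b$ lie in $\{0,\pm1,\pm2\}$, and $c$ and $\theta$ are polynomially bounded.*

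**Proof.** By Theorem 1, the answer is "no" exactly when some $\mu$ of polynomial size has $U(\mu)\le\theta$. The latter is a co-$\mathcal{NP}$ condition, so the LSP lies in $\Pi_2^p$.

For hardness, take a 3-CNF formula $\varphi(y,z)$ with $y=(y_1,\dots,y_k)$ and $k\ge1$. We encode it in the digits of large numbers, as is usual for knapsack problems [6, 16].

Introduce a variable $\xi_l$ for each literal $l$, and two slack variables for each clause. For each Boolean variable $v$, write $\xi_v+\xi_{\neg v}=1$. For each clause, require that its two slacks and the variables $\xi_{\neg l}$, for $l$ in the clause, sum to 2. Write this system, slacks included, as $E\xi=f$, with $h$ rows and $K$ columns. The matrix $E$ is binary with no zero column, and $f\in\{1,2\}^h$. Every non-negative integral solution encodes a satisfying assignment, and every satisfying assignment is encoded by a binary solution.

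Fix an integer $M>K$, and let $B$ be the least power of two above $2M$. Put

$$q_0=B^h,\qquad q'=2^k,\qquad q=q_0q',\qquad Y(\xi)=\sum_{i=1}^k2^{i-1}\xi_{y_i}.$$

For $v\in\mathbb Z^h$, let $[v]=\sum_iB^{i-1}v_i$. Our ILP, in non-negative integer variables, is

$$\begin{array}{rl}
\max&-\sum_j\xi_j-\sigma-M\tau\\[2pt]
\text{s.t.}&[E\xi]+q_0Y(\xi)+([f]+q/2)\,\sigma+[f]\,\tau+q(w_1-w_3)=[f]\\[2pt]
&\sigma+\tau+q'(w_2-w_3)=1.
\end{array}\tag{3}$$

Setting $\tau=1$ and all other variables to 0 gives a solution of profit $-M$.

The cone $\mathcal R$ consists of the non-negative vectors supported on $w$. Hence $L=\mathbb R^2$, $z_L=z_{LP}=0$ and $\Gamma=q\mathbb Z\times q'\mathbb Z$. The admissible vectors are $\chi=(\alpha/q,\beta/q')$ with $\alpha,\beta\in\mathbb Z$. The corresponding congruence is

$$\alpha\big([E\xi+(\sigma+\tau-1)f]+q_0Y(\xi)+\sigma q/2\big)+\beta q_0(\sigma+\tau-1)\equiv0\pmod q.\tag{4}$$

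If $\alpha$ is even, then $\sigma=1$, $\tau=0$, $\xi=0$ satisfies (4), and so $G(\chi)\ge-1$.

If $\alpha$ is odd, we multiply (4) by its inverse modulo $q$. We may thus assume that $\alpha=1$ and $0\le\beta<q'$. Consider a solution of (4) with profit above $-M$. It has $\tau=0$ and $\sum_j\xi_j+\sigma<M$. Since $q_0$ divides $q/2$, we get

$$[E\xi+(\sigma-1)f]\equiv0\pmod{B^h}.$$

Each entry of the bracketed vector has absolute value below $B$, and its first non-zero entry would be divisible by $B$. So the vector is zero. This leaves two possibilities:

- $\sigma=1$ and $\xi=0$. Then (4) reads $q/2\equiv0\pmod q$, which is false.
- $\sigma=0$ and $E\xi=f$. Then (4) holds exactly when $Y(\xi)=\beta$.

Thus $G(\chi)=-M$ if the binary digits of $\beta$ form a blocking assignment, and $G(\chi)\ge-K$ otherwise.

The same analysis, with $\alpha=1$ and $\beta=0$, shows that a solution of (3) with profit above $-M$ would have $\sigma=\tau=0$. This violates the second equation, so $z^*=-M$. By Theorem 1,

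$$z_S=z^*=-M\ \text{ if a blocking assignment exists},\qquad z_S\ge-K\ \text{ otherwise}.\tag{5}$$

Taking $M=K+1$ and $\theta=-M$ proves case 1.

For case 2, restrict $\xi$, $\sigma$ and $\tau$ to be binary. This leaves $\mathcal R$ unchanged and retains all the solutions used above.

For case 3, let $q=2^a$, and use two blocks of $a$ and $k$ equations. Map $\mathbb Z^{a+k}$ onto $\mathbb Z_q\times\mathbb Z_{q'}$ by giving the coordinates of each block the weights $1,2,4,\dots$. The kernel is generated by the vectors $2e_i-e_{i+1}$ within each block, together with $2e_i$ for the last index of each block. Replace the right-hand side of (3), and the columns of $\xi$, $\sigma$ and $\tau$, by the binary vectors that represent the same group elements. Replace the columns of $w$ by the kernel generators and their negatives, with profit zero.

Now $L$ is the whole space and $\Gamma$ is the kernel. The group $\mathbb Z^m/\Gamma$ and the images of the columns are as before. Hence $z^*$, $z_L$ and the admissible congruences are unchanged, and (5) still holds. □

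The value $m=2$ is the smallest possible, since $\mu=1$ is optimal when $m=1$. Also, $M$ may be exponentially large in (3). By (5), it is then $\Sigma_2^p$-hard to decide whether the dual closes all of the integrality gap or only an exponentially small fraction of it.

**Corollary 2** *Let $m=2$ and $\mathcal X=\mathbb Z^n_+$. If optimal rational multipliers can be found in polynomial time, then $\mathcal P=\mathcal{NP}$. If they can be found in polynomial time with an $\mathcal{NP}$ oracle, then $\Sigma_2^p=\mathcal P^{\mathcal{NP}}$.*

**Proof.** Suppose that a blocking assignment exists, and let $\mu\in\mathbb Z^2$ be optimal for (3). Then $U(\mu)=-M$, so $\mu\neq0$. Lemma 2 applies with $g=\gcd(q\mu_1,q'\mu_2)$, and gives $(\alpha,\beta)=(q\mu_1,q'\mu_2)/g$. By the previous proof, $\alpha$ is odd and $\alpha^{-1}\beta \bmod q'$ encodes a blocking assignment.

Optimal multipliers therefore yield a blocking assignment whenever there is one. A candidate can be checked with one oracle call, which proves the second claim. For the first, take any formula $\psi(y)$, and use auxiliary variables $z$ to express $\neg\psi(y)$ in 3-CNF. The blocking assignments are then exactly those that satisfy $\psi$. □

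This reverses the behaviour found in [5]. On the instances (3) that have no duality gap, the dual bound is known in advance, and it is the multipliers that are hard to find.

## 5 Small Multipliers

We return to $\mathcal X=\{0,1\}^n$, where optimal multipliers are easy to find, and ask for small ones. The question is analogous to that of finding short resolution proofs when they exist [1].

We need a lemma which says that, if an equation in a small group has no small solution, then a single character nearly explains why. It is a finite-group form of Banaszczyk's transference bounds [2]. The proof combines his Gaussian method with the change of coordinates of Lewis [15] and the standard device of a maximal dissociated set (see [21]).

**Lemma 3** *Let $g_0,g_1,\dots,g_p$ belong to a finite abelian group $\mathcal G$, and let $R\ge p\ge1$. Suppose that $\sum_{j=1}^px_jg_j=g_0$ has no integral solution with $\|x\|_\infty\le R$. Then $\mathcal G$ has a character $\chi$ with*

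$$\langle\chi(g_0)\rangle\ge\frac16,\qquad\sum_{j=1}^p\langle\chi(g_j)\rangle\le\frac{7\sqrt{\ln(8p)}\,\log_2|\mathcal G|}{R}.$$

**Proof.** If $g_0$ is outside the subgroup generated by $g_1,\dots,g_p$, some character vanishes on that subgroup but not at $g_0$. A suitable multiple of it meets both requirements. Since characters extend from subgroups, we may now assume that $g_1,\dots,g_p$ generate $\mathcal G$.

*Step 1: reducing the dimension.* Choose a maximal subfamily of $g_1,\dots,g_p$ whose subset sums are distinct, say $g_1,\dots,g_r$. As $g_0\neq0$, we have $1\le r\le\log_2|\mathcal G|$. Define $\psi:\mathbb Z^r\to\mathcal G$ by $\psi(e_i)=g_i$. By maximality, $g_j=\psi(f_j)$ for some $f_j\in\{0,\pm1\}^r$, where we take $f_j=e_j$ for $j\le r$. In particular, $\psi$ is onto. Let $F$ be the matrix with columns $f_1,\dots,f_p$.

No point of $\psi^{-1}(g_0)$ equals $Fx$ for a real vector $x$ with $\|x\|_\infty\le R/2$. Indeed, given such an $x$, round $x_{r+1},\dots,x_p$ to nearest integers, and adjust $x_1,\dots,x_r$ to keep $Fx$ fixed. The new vector is integral, and each coordinate has moved by at most $p/2\le R/2$. This contradicts the hypothesis.

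*Step 2: changing coordinates.* From now on, ignore the zero columns of $F$. Choose an invertible matrix $T$ that maximises $\ln|\det T|-\sum_j|Tf_j|$. A maximiser exists by Hadamard's inequality, because $F$ contains the identity matrix. Put $v_j=Tf_j$ and $u_j=v_j/|v_j|$. Differentiating along $(I+\varepsilon Z)T$, for arbitrary $Z$, gives

$$\sum_jv_ju_j^T=I,\qquad\text{and hence}\qquad\sum_j|v_j|=r.$$

Let $\Omega=T(\ker\psi)$, which is a lattice of full rank, and write $T\psi^{-1}(g_0)=\Omega+a_0$. Every vector $w$ equals $\sum_j(u_j^Tw)v_j$. So Step 1 implies that

$$\text{each }w\in\Omega+a_0\text{ has }|u_j^Tw|>R/2\text{ for some }j.\tag{6}$$

*Step 3: choosing a random character.* For $s>0$, let $\rho_s(S)=\sum_{w\in S}\exp(-\pi|w|^2/s^2)$. Draw $y$ from the dual lattice $\Omega^*$ with probability proportional to $\exp(-\pi s^2|y|^2)$. For every vector $a$, Poisson summation gives

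$$\rho_s(\Omega+a)=\rho_s(\Omega)\,\mathbb E[\cos(2\pi y^Ta)]\le\rho_s(\Omega).\tag{7}$$

If $|u|=1$ and $u^Tw>\tau>0$, then $|w|^2\ge|w-\tau u|^2+\tau^2$. With (7), this yields

$$\rho_s\big(\{w\in\Omega+a:\ |u^Tw|>\tau\}\big)\le2\exp(-\pi\tau^2/s^2)\,\rho_s(\Omega).\tag{8}$$

Set $s=R\sqrt\pi/\big(2\sqrt{\ln(8p)}\big)$. From (6)–(8) we obtain

$$\mathbb E[\cos(2\pi y^Ta_0)]\le2p\exp\big(-\pi R^2/(4s^2)\big)=1/4.$$

Consequently, with probability at least $1/6$, the cosine is at most $1/2$; that is, $\langle y^Ta_0\rangle\ge1/6$.

Inequality (8) holds for any lattice of full rank. Applied to $\Omega^*$ with parameter $1/s$, it gives $\Pr(|u_j^Ty|>\tau)\le2\exp(-\pi s^2\tau^2)$. Integrating over $\tau$ shows that $\mathbb E|u_j^Ty|\le1/s$, and so $\mathbb E\sum_j|v_j^Ty|\le r/s$. Hence some $y\in\Omega^*$ satisfies both $\langle y^Ta_0\rangle\ge1/6$ and

$$\sum_j|v_j^Ty|\le\frac{6r}s\le\frac{7r\sqrt{\ln(8p)}}R.$$

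The formula $\chi(\psi(z))=y^TTz \bmod 1$ defines the required character. □

We now turn an instance $(H,t,d)$ of syndrome decoding into a 0-1 program. The certificate in the "yes" case is a parity argument, related to the one that links decoding to $\{0,\frac12\}$-cuts in [4]. The main task is to rule out every other use of small multipliers.

Delete redundant equations, so that $H$ has $\nu\le\ell$ rows, and denote its columns by $h_1,\dots,h_\ell$. Let $p=\nu+2\ell+1$, let $R$ be the least power of two with $R\ge p$, and put $Q=2Rd+1$. Consider

$$\begin{array}{rll}
\max&x_0\\
\text{s.t.}&Q(t^Tu+2v_0+x_0)=0\\
&Q(h_j^Tu+2v_j)+z_j=0&(j=1,\dots,\ell),
\end{array}\tag{9}$$

where $x_0$ is binary, and the $p$ components of $(u,v,z)$ are integers in $[-2R,2R-1]$. Write each of these components as $-2R$ plus a binary expansion. This gives a 0-1 program with $m=\ell+1$ equations, $O(m\log m)$ variables, and non-negative data bounded by a polynomial in $m$.

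**Proposition 1** *The program (9) has $z^*=0$ and $z_{LP}=1$. Furthermore:*

*(a) If $\omega\le d$, then $U(\mu)=0$ for some $\mu\in\{0,1\}^m$.*

*(b) Let $\mu\in\mathbb Z^m$. If the surrogate equation has no integral solution with $x_0=1$ and $\|(u,v,z)\|_\infty\le R$, then*

$$\log_2\|\mu\|_\infty\ge\frac{\omega}{42\,d\sqrt{\ln(8p)}}-O(\log m).$$

**Proof.** The zero vector is feasible in (9). In any feasible solution, $Q$ divides $z_j$ and $|z_j|<Q$, so $z=0$. Each $h_j^Tu$ is then even. Since $Hy\equiv t$ is solvable, $t^Tu$ is even too, which forces $x_0=0$. In the LP relaxation, we may take $x_0=1$, $v_0=-1/2$ and all else zero.

For (a), let $y$ be a binary solution of $Hy\equiv t$ with at most $d$ ones, and take $\mu=(1,y)$. When $x_0=1$, the left-hand side of the surrogate equation is an odd multiple of $Q$ plus $y^Tz$. It cannot vanish, because $|y^Tz|\le2Rd<Q$.

For (b), note that $\mu\ne0$, and let

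$$N=m\,\|\mu\|_\infty\,QR(\ell+3)+1.$$

On the stated range, the left-hand side of the surrogate equation has absolute value below $N$. So there is no solution modulo $N$ either. Apply Lemma 3 in $\mathbb Z_N$, with $g_1,\dots,g_p$ the surrogate coefficients of $(u,v,z)$ and $g_0=-Q\mu_0$. Let $\eta_i\in[-\frac12,\frac12]$ represent $\chi(\mu_i)$, for $i=0,\dots,\ell$. Let $r^1,\dots,r^\nu$ be the rows of the binary matrix $(t\ H)$. Then $\langle Q\eta_0\rangle\ge1/6$, and

$$\sum_{a=1}^{\nu}\langle Q\,r^a\eta\rangle+\sum_{i=0}^\ell\langle2Q\eta_i\rangle+\sum_{j=1}^\ell|\eta_j|\ \le\ \delta:=\frac{7\sqrt{\ln(8p)}\,\log_2N}R.\tag{10}$$

We claim that $\omega\le2Q\delta$. If $\delta\ge1/3$, this is clear, since $\omega\le\ell\le R<Q/2$. Otherwise, let $y_i$ be an integer nearest to $2Q\eta_i$. By (10),

$$\langle y_0/2\rangle\ge\tfrac16-\tfrac\delta2>0,\qquad\langle r^ay/2\rangle\le\delta<\tfrac12\quad(a=1,\dots,\nu).$$

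So $y_0$ is odd and every $r^ay$ is even. In other words, $(y_1,\dots,y_\ell)$ solves $Hy\equiv t\pmod2$. Using (10) again,

$$\omega\le\sum_{j=1}^\ell|y_j|\le\sum_{j=1}^\ell\big(2Q|\eta_j|+\langle2Q\eta_j\rangle\big)\le2Q\delta,$$

as claimed.

Since $Q\le3Rd$, the claim gives $\omega\le42\,d\sqrt{\ln(8p)}\,\log_2N$. Finally, $\log_2N=\log_2\|\mu\|_\infty+O(\log m)$. □

**Theorem 3** *Fix $0<\gamma<1/200$. Consider programs (1) with $\mathcal X=\{0,1\}^n$, $n=O(m\log m)$, non-negative polynomially bounded data, $z^*=0$ and $z_{LP}=1$. It is $\mathcal{NP}$-hard to distinguish the following cases:*

1. *some $\mu\in\{0,1\}^m$ has $U(\mu)=z^*$;*
2. *every $\mu\in\mathbb Z^m$ with $\|\mu\|_\infty\le2^{m^\gamma}$ has $U(\mu)=z_{LP}$.*

**Proof.** We reduce from (2), and may assume that $\ell$ is large. If $\omega\le d$, Proposition 1(a) gives case 1. If $\omega>\ell^{\gamma_0}d$, the bound in Proposition 1(b) exceeds $m^\gamma$. Every integral $\mu$ with $\|\mu\|_\infty\le2^{m^\gamma}$ then admits a solution with $x_0=1$, which is case 2. □

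Thus, unless $\mathcal P=\mathcal{NP}$, any polynomial-time method that always returns optimal integral multipliers must sometimes return multipliers above $2^{m^\gamma}$ when binary ones would do.

Lagrangian multipliers do not help in case 2. Let $(u,v,z)$ be the solution with $x_0=1$ supplied by Proposition 1(b). The point $(-u,-v-e_0,-z)$, again with $x_0=1$, is also within range, and its residual $b-Ax$ is the negative of the first. Both points satisfy the surrogate equation. For any $\lambda$, one of them therefore has $c^Tx+\lambda^T(b-Ax)\ge1$. So the *composite* relaxation [8, 12] with the same $\mu$ is also no better than the LP relaxation.

## 6 Final Remark

Theorem 2 concerns the set $\mathcal X$ as given. One can always add valid, possibly exponential, upper bounds on the variables, and so restore exact aggregation. Theorem 3 shows that, even with binary variables, it remains hard to keep the multipliers small.

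The constant $1/200$ enters only through (2). Proposition 1 loses just a factor $O(\sqrt{\log m})$ of the decoding gap, so Theorem 3 holds for all $\gamma<\gamma_0$ whenever (2) is $\mathcal{NP}$-hard with exponent $\gamma_0$. The aggregation bound of Subsection 2.1 rules out any $\gamma>1$. We do not know whether the theorem holds with $2^{\Omega(m)}$ in place of $2^{m^\gamma}$, or whether it holds for set partitioning.

## References

[1] A. Atserias & M. Müller (2020) Automating resolution is NP-hard. *J. ACM*, 67, article 31.

[2] W. Banaszczyk (1995) Inequalities for convex bodies and polar reciprocal lattices in $\mathbb R^n$. *Discr. Comput. Geom.*, 13, 217–231.

[3] G.H. Bradley (1971) Transformation of integer programs to knapsack problems. *Discr. Math.*, 1, 29–45.

[4] A. Caprara & M. Fischetti (1996) $\{0,\frac12\}$-Chvátal-Gomory cuts. *Math. Program.*, 74, 221–235.

[5] T. Dokka, A.N. Letchford & M.H. Mansoor (2021) On the complexity of surrogate and group relaxation for integer linear programs. *Oper. Res. Lett.*, 49, 530–534.

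[6] C. Eggermont & G.J. Woeginger (2013) Motion planning with pulley, rope, and baskets. *Theory Comput. Syst.*, 53, 569–582.

[7] S. Gao (2026) Mathematics and efficiency of Song's CVP hardness reduction. arXiv:2610.39211.

[8] F. Glover (1975) Surrogate constraint duality in mathematical programming. *Oper. Res.*, 23, 434–451.

[9] F. Glover & R. Woolsey (1972) Aggregating Diophantine equations. *Zeit. Oper. Res.*, 16, 1–10.

[10] R.E. Gomory (1969) Some polyhedra related to combinatorial problems. *Lin. Alg. Appl.*, 2, 451–558.

[11] G.A. Gorry, W.D. Northup & J.F. Shapiro (1973) Computational experience with a group theoretic integer programming algorithm. *Math. Program.*, 4, 171–192.

[12] H.J. Greenberg & W.P. Pierskalla (1970) Surrogate mathematical programming. *Oper. Res.*, 18, 924–939.

[13] R. Kannan (1983) Polynomial-time aggregation of integer programming problems. *J. ACM*, 30, 133–145.

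[14] K.E. Kendall & S. Zionts (1977) Solving integer programming problems by aggregating constraints. *Oper. Res.*, 25, 346–351.

[15] D.R. Lewis (1978) Finite dimensional subspaces of $L_p$. *Studia Math.*, 63, 207–212.

[16] G.S. Lueker (1975) Two NP-complete problems in nonnegative integer programming. Technical Report 178, Princeton University.

[17] OpenAI (2026) *Ten Advances in Mathematics and Theoretical Computer Science.* Technical report.

[18] P.-L. Poirion, V.K. Ky & L. Liberti (2016) On an optimal constraint aggregation method for integer programming and on an analytic expression of the number of integer points in a polytope. arXiv:1605.08742.

[19] I.G. Rosenberg (1974) Aggregation of equations in integer programming. *Discr. Math.*, 10, 325–341.

[20] A. Schrijver (1986) *Theory of Linear and Integer Programming.* Chichester: Wiley.

[21] T. Tao & V.H. Vu (2006) *Additive Combinatorics.* Cambridge: Cambridge University Press.

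[22] C. Wrathall (1976) Complete sets and the polynomial-time hierarchy. *Theor. Comput. Sci.*, 3, 23–33.
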